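# A Short Proof that Constant-Depth Rational-Weight GNNs Match 1-WL under Schanuel's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) distinguish no more than the 1-dimensional Weisfeiler–Leman (1-WL) test does. Kojelis and Lutz showed that, under Schanuel's conjecture, constant-depth GNNs with integer weights and scalar embeddings attain this bound on graphs of all sizes. We give a short proof of their theorem that covers all of their activation functions, weights and input features. The conjecture is applied once, to the entire computation of the network, and the number-theoretic part of the argument needs no induction on layers. The proof also shows that the activation function need not be monotone.

## 1 Introduction

Vertices or graphs that receive the same color in the 1-WL test also receive the same output from every message-passing GNN (Xu et al., 2019; Morris et al., 2019). The first constructions that attained this bound depended on the size of the input graphs. Building on Amir et al. (2023), Bravo et al. (2024) obtained scalar GNNs that work for all sizes at once, using generic real weights.

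Kojelis and Lutz (2026) proved that small integer weights suffice if Schanuel's conjecture holds. Their result applies to logistic sigmoid, hyperbolic tangent and other rational functions of $e^x$. Its full proof, in their Appendix A, consists of five claims and a lemma. It builds two triply indexed families of sets that overapproximate the values in each layer. It then invokes the conjecture layer by layer, in an induction that maintains algebraic independence, disjointness and positivity.

This suggests a question: *Does the number theory have to follow the layers of the network?* We show that it does not. Run the network on a graph, and let $T$ be the finite set of all numbers to which the activation function $\sigma$ is applied. Since the weights and features are rational,

$$T\subseteq \mathbb{Q}(\sigma(T)).$$

Given this inclusion, one application of Schanuel's conjecture shows that any rational relation $\sum_t c_t\sigma(t)=0$ survives rescaling, that is, $\sum_t c_t\sigma(sx)\big|_{x=t}=0$ for all real $s$. Differentiating at $s=0$ then forces every $c_t$ to vanish. So the activation values of all layers together are linearly independent over $\mathbb{Q}$, and the sums formed by the network can be decoded by comparing coefficients.

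The saving comes from applying the conjecture to an arbitrary basis of the span of $T$. A basis is linearly independent by definition, so no induction is needed to verify the hypothesis of the conjecture. The auxiliary sets, their disjointness and the count of their elements all become unnecessary.

**Related Work.** The theorem and the network are due to Kojelis and Lutz (2026). So are the two decoding devices that we use, namely powers of two for feature positions and a non-integral weight ratio for a vertex's own embedding. They also turn numerical relations into functional identities, by a Kronecker substitution followed by a case analysis of limits. We use rescaling instead, which lets us finish with the Taylor coefficient argument from the proof of Lemma 3.3 in Bravo et al. (2024). Encoding multisets by $\mathbb{Q}$-linearly independent reals is central to that paper as well.

Gathering all levels of an exponential tower into a finite set that is algebraic over its own exponentials is a known device in transcendence theory; see Lemma 3 of Cheng et al. (2008). The principle that Schanuel's conjecture excludes accidental relations among iterated exponentials appears in Macintyre (1991). Our contribution is to combine these ideas into a direct proof, which assumes no result from any of these papers.

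Lawton (2026, Remark 1) reports that OpenAI announced a proof of Schanuel's conjecture in December 2026. We have not examined that proof, and we keep the conjecture as a hypothesis, as in the original theorem. If the proof is correct, the results below hold unconditionally.

## 2 Preliminaries

**Abstract Algebra.** For $S\subseteq\mathbb{C}$, let $\mathbb{Q}(S)$ be the field generated by $S$. Numbers $y_1,\dots,y_n$ are *algebraically independent* if no non-zero polynomial over $\mathbb{Q}$ vanishes at $(y_1,\dots,y_n)$. In that case no non-zero *Laurent polynomial* over $\mathbb{Q}$, in which negative exponents are allowed, vanishes there either, as one sees by multiplying with a monomial.

We write $\mathsf{trdeg}$ for transcendence degree over $\mathbb{Q}$. Every generating set of a field contains a transcendence basis. Hence $\mathsf{trdeg}\,\mathbb{Q}(y_1,\dots,y_n)\ge n$ implies that $y_1,\dots,y_n$ are algebraically independent.

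**Conjecture 1** (Schanuel; see Lang, 1966). *All $\mathbb{Q}$-linearly independent $z_1,\dots,z_n\in\mathbb{C}$ satisfy $\mathsf{trdeg}\,\mathbb{Q}(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})\ge n$.*

Following Kojelis and Lutz, call $\sigma:\mathbb{R}\to\mathbb{R}$ *Schanuel-ready* if

$$\sigma(x)=\frac{P(e^x)}{Q(e^x)}$$

for polynomials $P,Q$ over $\mathbb{Q}$ such that $Q$ has no positive root and $P/Q$ is non-constant, positive and strictly increasing on $(1,\infty)$. Examples are logistic sigmoid, $\tanh$, $\exp$, $\sinh$ and $\cosh$.

Such a $\sigma$ is real-analytic on $\mathbb{R}$, and it is not a polynomial. Indeed, if it were a polynomial $p$, the identity $p(x)Q(e^x)=P(e^x)$ would extend to $\mathbb{C}$. Then $p$ would take the value $P(1)/Q(1)$ on all of $2\pi\mathrm{i}\mathbb{Z}$, and so be constant. The Taylor series of $\sigma$ therefore does not terminate:

$$\sigma^{(k)}(0)\neq 0\quad\text{for infinitely many }k. \tag{1}$$

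**Graphs.** A *featured graph of dimension $d$* is a finite directed graph $G=(V,E,\lambda)$ with features $\lambda:V\to\mathbb{Q}_{\ge0}^d$. We write $\lambda(v)[j]$ for the $j$-th feature of $v$, and put $N(v)=\{u\mid (v,u)\in E\}$. A *pointed graph* $(G,v)$ additionally singles out a vertex. Double braces denote multisets.

**AC-GNNs and 1-WL.** We need only aggregate-combine GNNs of *internal dimension 1*, whose embeddings are scalars. An $L$-layer GNN of this kind first computes $\lambda^{(0)}(v)\in\mathbb{R}$ from $\lambda(v)$ by its *initialization function*, a feedforward network with rational weights and activation $\sigma$. For $1\le i\le L$, it then computes

$$\lambda^{(i)}(v)=\sigma\Big(C_i\,\lambda^{(i-1)}(v)+A_i\sum_{u\in N(v)}\lambda^{(i-1)}(u)+b_i\Big) \tag{2}$$

with weights $C_i,A_i,b_i\in\mathbb{Q}$. Its graph-level output is $\lambda_G=\sum_{v\in V}\lambda^{(L)}(v)$.

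The 1-WL colors are

$$\mu^{(0)}(v)=\lambda(v),\qquad \mu^{(i)}(v)=\Big(\mu^{(i-1)}(v),\ \{\!\{\mu^{(i-1)}(u)\mid u\in N(v)\}\!\}\Big),$$

and the $L$-round color of $G$ is $\mu_G=\{\!\{\mu^{(L)}(v)\mid v\in V\}\!\}$. We omit the customary injective hash function, since it does not affect which colors are equal.

## 3 Matching the upper bound

Our goal is the following result.

**Theorem 2** (Kojelis and Lutz, 2026, Theorem 5). *Suppose that Schanuel's conjecture holds. Let $\sigma$ be Schanuel-ready and let $L,d\ge1$. Then some $L$-layer GNN with internal dimension 1, activation $\sigma$ and integer weights has the following properties on featured graphs of dimension $d$:*

*(i) for all pointed graphs $(G_1,v_1)$ and $(G_2,v_2)$,*
$$\lambda^{(L)}(v_1)=\lambda^{(L)}(v_2)\iff\mu^{(L)}(v_1)=\mu^{(L)}(v_2);$$

*(ii) for all graphs $G_1$ and $G_2$,*
$$\lambda_{G_1}=\lambda_{G_2}\iff\mu_{G_1}=\mu_{G_2}.$$

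Kojelis and Lutz establish this for a whole family of networks, and we treat the same family. A GNN as above is *Schanuel-ready* if its activation function is Schanuel-ready and

1. its initialization function is the two-layer network
$$\lambda^{(0)}(v)=\sigma\Big(\sum_{j=1}^d 2^j\,\sigma\big(\lambda(v)[j]+1\big)\Big); \tag{3}$$
2. in every layer, $A_i,C_i>0$, $b_i\ge0$ and $C_i/A_i\notin\mathbb{N}$.

The integers $C_i=1$, $A_i=2$, $b_i=0$ are an admissible choice. Theorem 2 thus follows from the next statement.

**Proposition 3.** *If Schanuel's conjecture holds, then every $L$-layer Schanuel-ready GNN has properties (i) and (ii).*

All the number theory is contained in one lemma, which mentions neither graphs nor layers.

**Lemma 4.** *Suppose that Schanuel's conjecture holds. Let $\sigma$ be Schanuel-ready, and let $T$ be a finite set of positive reals with $T\subseteq\mathbb{Q}(\sigma(T))$. If $\sum_{t\in T}c_t\,\sigma(t)=0$ with rational $c_t$, then all $c_t$ are zero.*

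*Proof.* Choose a basis $z_1,\dots,z_n$ of the $\mathbb{Q}$-linear span of $T$. After dividing the basis by a common denominator, we can write each $t\in T$ as $t=\sum_j m_{t,j}z_j$ with integers $m_{t,j}$. The Laurent monomial $M_t=\prod_j Y_j^{m_{t,j}}$ then satisfies

$$M_t(e^{sz_1},\dots,e^{sz_n})=e^{st}\quad\text{for all }s\in\mathbb{R}.$$

Taking $s=1$ shows that the field $K=\mathbb{Q}(e^{z_1},\dots,e^{z_n})$ contains $e^t$, and hence $\sigma(t)$, for every $t\in T$. By hypothesis it therefore contains $T$, and with it $z_1,\dots,z_n$. Schanuel's conjecture now gives $\mathsf{trdeg}\,K\ge n$, so $e^{z_1},\dots,e^{z_n}$ are algebraically independent.

Next we rescale the given relation. Clearing its denominators leads to the Laurent polynomial

$$F=\sum_{t\in T}c_t\,P(M_t)\prod_{t'\in T\setminus\{t\}}Q(M_{t'}),$$

which has rational coefficients and satisfies, for all real $s$,

$$F(e^{sz_1},\dots,e^{sz_n})=\Big(\prod_{t\in T}Q(e^{st})\Big)\sum_{t\in T}c_t\,\sigma(st).$$

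The right-hand side vanishes at $s=1$, so $F=0$ by algebraic independence. Since $Q$ has no positive root, it follows that

$$\sum_{t\in T}c_t\,\sigma(st)=0\quad\text{for all }s\in\mathbb{R}.$$

Differentiating $k$ times at $s=0$ gives $\sigma^{(k)}(0)\sum_t c_t t^k=0$. By (1), we get $\sum_t c_t t^k=0$ for infinitely many $k$. Suppose that some coefficient is non-zero, and let $r\in T$ be largest with $c_r\ne0$. All elements of $T$ are positive, so $\sum_t c_t(t/r)^k\to c_r\neq0$ as $k\to\infty$, a contradiction. ∎

It remains to compare coefficients.

*Proof of Proposition 3.* Let $G=(V,E,\lambda)$ be the disjoint union of $G_1$ and $G_2$. Passing to $G$ changes neither the embeddings nor the colors of any vertex. Let $T$ be the finite set of all arguments of $\sigma$ in the run on $G$: those in (2), and both the inner and the outer ones in (3).

The innermost arguments $\lambda(v)[j]+1$ are positive rationals. Every other argument is a non-empty sum of earlier values of $\sigma$ with positive rational coefficients, plus a non-negative rational. Hence $T\subseteq\mathbb{Q}(\sigma(T))$. Since $\sigma$ maps positive numbers to positive numbers, all elements of $T$ are positive.

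By Lemma 4, $\sigma$ is injective on $T$ and the set $S=\sigma(T)$ is linearly independent over $\mathbb{Q}$. Thus each activation value in the run determines its argument, and each rational linear combination of elements of $S$ determines its coefficients.

*Initialization.* The value $\lambda^{(0)}(v)$ determines the sum in (3). In this sum, the coefficient of $a\in S$ is the sum of the powers $2^j$ with $\sigma(\lambda(v)[j]+1)=a$. By uniqueness of binary expansions, these coefficients determine each $\sigma(\lambda(v)[j]+1)$, and hence each $\lambda(v)[j]$. Conversely, $\lambda(v)$ determines $\lambda^{(0)}(v)$. So $\lambda^{(0)}$ and $\mu^{(0)}$ induce the same partition of $V$.

*Message passing.* For $i\ge1$, the value $\lambda^{(i)}(v)$ determines the argument in (2). Subtracting $b_i$ and dividing by $A_i$, we obtain

$$\frac{C_i}{A_i}\,\lambda^{(i-1)}(v)+\sum_{u\in N(v)}\lambda^{(i-1)}(u).$$

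Exactly one element of $S$ has a non-integral coefficient here, namely $\lambda^{(i-1)}(v)$. After $C_i/A_i$ is subtracted from that coefficient, the coefficients are the multiplicities of the neighbors' embeddings. Thus $\lambda^{(i)}(v)$ determines the pair

$$\Big(\lambda^{(i-1)}(v),\ \{\!\{\lambda^{(i-1)}(u)\mid u\in N(v)\}\!\}\Big),$$

and by (2) it is also determined by this pair. This is the recursion that defines $\mu^{(i)}$. By induction, $\lambda^{(i)}$ and $\mu^{(i)}$ induce the same partition of $V$ for all $i\le L$, which proves (i).

*Readout.* For $H\in\{G_1,G_2\}$, the coefficient of $a\in S$ in $\lambda_H$ is the number of vertices of $H$ with final embedding $a$. So $\lambda_{G_1}=\lambda_{G_2}$ holds exactly when the two graphs have the same multiset of final embeddings. Since $\lambda^{(L)}$ and $\mu^{(L)}$ induce the same partition of $V$, this is equivalent to $\mu_{G_1}=\mu_{G_2}$, which proves (ii). ∎

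The set $T$ depends on the graphs being compared, but the network does not. The result is therefore uniform in the graph size.

## 4 Conclusions

We have derived the theorem of Kojelis and Lutz from one property of rational-weight computations: the arguments of the activation function lie in the field generated by its values.

Monotonicity of $\sigma$ was never used, because Lemma 4 supplies injectivity on the arguments that actually occur. Proposition 3 therefore holds for every non-constant $\sigma(x)=P(e^x)/Q(e^x)$ that is positive for $x>0$, where $P,Q$ have rational coefficients and $Q$ has no positive root. This includes the bump function $4e^x/(e^{2x}+4)$, which is not injective on the positive reals. We have not addressed the partial converse of Kojelis and Lutz, which is a separate result.
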